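# Near-Optimal Sketches for the Spectrum of a Matrix Product

Claude

*Autonomous unpublished manuscript*

**Abstract.** Daliri et al. (PVLDB 2024) used coordinated sampling to estimate the inner product of two separately sketched vectors, and thereby to find correlated columns in unjoined tables. We settle the corresponding question for whole tables, up to logarithmic factors. Let $A$ and $B$ have $d$ columns, and let $A$ have at most $s$ non-zeros per row. A sketch of $A$ of size $\tilde O(\sqrt{s}\,d^{3/2}/\epsilon^2)$ suffices to estimate every singular value of $A^TB$ to within $\epsilon\|A\|\|B\|$. Earlier methods use $d^2/\epsilon^2$ space even for $s=1$. We also prove that every sketch, linear or not, needs $\Omega(\sqrt{s}\,d^{3/2}/\epsilon^2)$ bits, even to estimate the top singular value with $B$ known in full. It follows that the maximal correlation of two categorical columns with $d$ values has sketching complexity $\tilde\Theta(d^{3/2}/\epsilon^2)$, and that approximating the spectral norm in an insertion-only stream takes $\Omega(d^2/\epsilon^2)$ bits.

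## 1 Introduction

Consider two tables $A,B\in\mathbb R^{n\times d}$ whose rows $a_i,b_i$ are indexed by the same $n$ keys. A missing key is a zero row. Sketches $\mathcal S(A)$ and $\mathcal S(B)$ are computed separately, with only a random seed in common. From them we want numbers $\hat\sigma_1,\dots,\hat\sigma_d$ such that

$$|\hat\sigma_j-\sigma_j(A^TB)|\le\epsilon\|A\|\|B\|\quad\text{for all } j. \tag{1}$$

Here $\sigma_j$ is the $j$-th largest singular value and $\|\cdot\|$ is the spectral norm.

For $d=1$ this is inner product estimation, up to sign. When the columns are orthonormal, the $\sigma_j$ are the *canonical correlations* of the tables. The largest is the best correlation between a combination of columns of $A$ and a combination of columns of $B$. It is a natural score for dataset search, since two tables can be strongly related although no pair of their columns is.

Such tables are often wide and sparse, because a categorical attribute expands into many indicator columns. We call a table *$s$-sparse* if each row has at most $s$ non-zeros. The notation $\tilde O$ hides factors polynomial in $\log(nd/\epsilon)$.

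### 1.1 Prior Work

**Linear Sketching.** A random projection $\Pi$ with $O(d/\epsilon^2)$ rows satisfies $\|(\Pi A)^T\Pi B-A^TB\|\le\epsilon\|A\|\|B\|$ with high probability (see [Woodruff, 2014]). This implies (1), and Avron et al. [2013] use such embeddings for canonical correlations. The sketch $\Pi A$ has $O(d^2/\epsilon^2)$ entries, however sparse $A$ is.

**Coordinated Sampling.** Bessa et al. [2023] and Daliri et al. [2024] showed that sampling with a shared hash function beats linear sketching for inner products. Daliri et al. [2025] extended the method to matrices, obtaining Frobenius error $\epsilon\|A\|_F\|B\|_F$ from $O(1/\epsilon^2)$ rows. Sampled rows stay sparse, but deducing (1) from this guarantee takes $d^2/\epsilon^2$ of them.

**Limitations of Known Results.** Both approaches approximate the matrix $A^TB$ itself. That task needs $\Omega(d^2/\epsilon^2)$ bits even for $s=1$ (Proposition 4), so a smaller sketch has to find the spectrum without finding the matrix.

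Quadratic lower bounds for the spectral norm are known for *linear* sketches [Li et al., 2014; Li and Woodruff, 2016b; Gribelyuk et al., 2025]. They do not constrain nonlinear methods such as sampling. For insertion-only streams, Li and Woodruff [2016a] proved near-linear lower bounds for many functions of the singular values, and pointed out the remaining quadratic gap for dense matrices.

| Method | Sketch size for an $s$-sparse table under guarantee (1) |
|---|---|
| Linear sketching | $O(d^2/\epsilon^2)$ words |
| Coordinated row sampling | $O(sd^2/\epsilon^2)$ words |
| **Entrywise Threshold Sampling (Theorem 1)** | $\tilde O(\sqrt s\,d^{3/2}/\epsilon^2)$ words |
| **Every sketch (Theorem 3)** | $\Omega(\sqrt s\,d^{3/2}/\epsilon^2)$ bits |

*Table 1: The sketch must work against every table with $d$ columns. Our bounds match up to logarithmic factors for all $1\le s\le d$.*

### 1.2 Our Contributions

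**Methods and Theory.** We determine the sketch size needed for (1) as a function of $s$, $d$ and $\epsilon$. It grows from $d^{3/2}/\epsilon^2$ for categorical data to $d^2/\epsilon^2$ for dense data. The lower bound is our main technical contribution.

**Our Approach.** Threshold Sampling can use a key only if both sketches keep it, which happens with the *smaller* of two probabilities. A spectral approximation requires the *larger* one. We use a key whenever the table with the heavier row keeps it, and the other table supplies a few random entries of its lighter row. The resulting noise can have a large spectral norm. However, its covariance has a small Frobenius norm, and this is enough to recover all singular values from independent repetitions.

The lower bound composes two statements. First, a party with little information about a random subspace of $\mathbb R^s$ cannot detect a weak spike planted in that subspace. Second, the subspace can be split between two tables so that learning a constant fraction of its description costs $\sqrt{sd}/\epsilon^2$ bits per column.

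**Summary and Paper Roadmap.**

- Section 2 gives the sketch and its guarantee.
- Section 3 proves the matching lower bound.
- Section 4 treats canonical correlations, maximal correlation and streaming.

## 2 Entrywise Threshold Sampling

**Sketching.** Each sketch records the norm of its table, so we may assume $\|A\|=\|B\|=1$. We write each row as a sum of at most $s$ non-zero, mutually orthogonal *pieces*. For an $s$-sparse table the pieces are the individual entries. In Section 4 a whole row will be one piece. The two tables may have different values of $s$.

> **Algorithm 1: Entrywise Threshold Sampling**
>
> **Input:** table $A$ with at most $s$ pieces per row, shared seed, parameters $r,R$.
>
> 1. Use the seed to choose a uniformly random $h:[n]\to[0,1]$. Set and store $m=\sqrt{sd}$.
> 2. Store $(i,a_i)$ for each $i$ with $h(i)\le r\|a_i\|^2$.
> 3. For each round $t\le R$, each $i$ and each piece $c$ of $a_i$, store $(t,i,c,\|a_i\|)$ with probability $\pi_{ic}=\min(1,m\|c\|^2/h(i))$, using a fresh private coin.

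Line 2 is Threshold Sampling [Daliri et al., 2024] applied to rows. Line 3 describes a row more accurately when its hash is small, which is when the other table is likely to have kept that key.

**Estimation.** Let $p_i=\min(1,r\max(\|a_i\|^2,\|b_i\|^2))$ and $\mathcal T=\{i:h(i)\le p_i\}$. For $i\in\mathcal T$, the heavier of the two rows is stored in full.

> **Algorithm 2: Spectrum Estimator**
>
> 1. Let $\tilde a_i^{(t)}$ be the sum of $c/\pi_{ic}$ over the pieces of $a_i$ stored in round $t$. Define $\tilde b_i^{(t)}$ likewise.
> 2. For each $t$, form
> $$C_t=\sum_{i\in\mathcal T:\ \|a_i\|\le\|b_i\|}\frac{\tilde a_i^{(t)}b_i^T}{p_i}+\sum_{i\in\mathcal T:\ \|a_i\|>\|b_i\|}\frac{a_i(\tilde b_i^{(t)})^T}{p_i},\qquad G_t=\frac13\begin{pmatrix}0&C_t\\C_t^T&0\end{pmatrix}.$$
> 3. Apply Lemma 2 to $G_1,\dots,G_R$ with accuracy $\epsilon/6$. Return three times the top $d$ estimates.

Every non-zero term of $C_t$ can be computed from the sketches, since a stored piece comes with the norm of its row.

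**Theoretical Guarantees.**

**Theorem 1.** *Let $0<\epsilon<1/2$. There are parameters $r=O(\epsilon^{-2}\log 2d)$ and $R=O(\epsilon^{-2}\log 2d\,\log(1/\epsilon))$ for which Algorithm 2 satisfies (1) with probability at least $19/20$. In expectation, a table with at most $s$ pieces per row stores $\tilde O(d/\epsilon^2)$ whole rows and $\tilde O(\sqrt s\,d^{3/2}/\epsilon^2)$ pieces. In particular, the sketch of an $s$-sparse table has expected size $\tilde O(\sqrt s\,d^{3/2}/\epsilon^2)$ words.*

Both algorithms run in polynomial time. Discarding a sketch that exceeds 40 times its expected size gives a hard size bound with success probability $9/10$. Normalized entries can be rounded to $O(\log(nd/\epsilon))$ bits, so words and bits differ only by a logarithmic factor.

The estimator uses the following tool, which is proved in Appendix A.

**Lemma 2.** *Let $G_1,G_2,\dots$ be i.i.d. real symmetric $D\times D$ matrices with mean $G$, where $\|G\|\le1$ and $\|\mathbb E[(G_1-G)\otimes(G_1-G)]\|_F\le1$. For $0<\epsilon<1/2$, from $O(\epsilon^{-2}\log 2D\,\log(1/\epsilon))$ of them one can estimate all sorted eigenvalues of $G$ to within $\epsilon$, with probability $39/40$.*

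*Proof of Theorem 1.* We first consider the randomness of $h$. Let $z_i=(a_i,b_i)\in\mathbb R^{2d}$, ignoring keys with $z_i=0$. The matrices $(\mathbf 1[i\in\mathcal T]/p_i-1)z_iz_i^T$ are independent and centered, and they vanish when $p_i=1$. Each has norm at most $2/r$. The sum of their expected squares has norm at most $(2/r)\|\sum_i z_iz_i^T\|\le4/r$.

By the matrix Bernstein inequality [Tropp, 2012], their sum has norm above $\epsilon/2$ with probability at most $4d\,e^{-\Omega(r\epsilon^2)}\le1/40$. Fix an $h$ for which this does not happen. Put $\bar a_i=a_i/\sqrt{p_i}$, $\bar b_i=b_i/\sqrt{p_i}$ and $C=\sum_{i\in\mathcal T}\bar a_i\bar b_i^T$. Reading off the blocks gives

$$\|C-A^TB\|\le\epsilon/2,\qquad\Big\|\sum_{i\in\mathcal T}\bar a_i\bar a_i^T\Big\|\le2,\qquad\Big\|\sum_{i\in\mathcal T}\bar b_i\bar b_i^T\Big\|\le2. \tag{2}$$

Given $h$, the matrices $C_t$ are i.i.d. with mean $C$. Write $\hat c=c/\|c\|$. The error in the first sum defining $C_t$ is

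$$\Delta=\sum_{i,c}\xi_{ic}\,\hat c\,\bar b_i^T,$$

where the $\xi_{ic}$ are independent and centered. Since $h(i)\le p_i$,

$$\mathbb E\xi_{ic}^2=\frac{\|c\|^2}{p_i}\Big(\frac1{\pi_{ic}}-1\Big)\le\frac{h(i)}{mp_i}\le\frac1m.$$

For any two rows, Bessel's inequality gives $\sum_{c,c'}\langle\hat c,\hat c'\rangle^2\le s$, where the sum is over their pieces. Therefore

$$\|\mathbb E[\Delta\otimes\Delta]\|_F^2\le\frac1{m^2}\sum_{i,i'\in\mathcal T}\langle\bar b_i,\bar b_{i'}\rangle^2\sum_{c,c'}\langle\hat c,\hat c'\rangle^2\le\frac s{m^2}\Big\|\sum_{i\in\mathcal T}\bar b_i\bar b_i^T\Big\|_F^2\le\frac{4sd}{m^2}=4.$$

The second sum is independent of the first and obeys the same bound. Hence $\|\mathbb E[(C_t-C)^{\otimes2}]\|_F\le4$.

The map $C_t\mapsto G_t$ is $\sqrt2/3$ times an isometry for the Frobenius norm, so the corresponding quantity for $G_t$ is at most $8/9$. The mean of $G_t$ has norm at most $1$ and eigenvalues $\pm\sigma_j(C)/3$. Lemma 2 thus gives every $\sigma_j(C)$ to within $\epsilon/2$. Weyl's inequality and (2) then give (1).

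For the size, note that $\|A\|_F^2\le d$, so Line 2 stores at most $rd$ rows in expectation. Splitting on whether $h(i)\le1/(ns)$ gives $\mathbb E\pi_{ic}\le1/(ns)+m\|c\|^2\ln(ns)$. Each round therefore stores at most $1+md\ln(ns)$ pieces in expectation. ∎

## 3 A Matching Lower Bound

We allow more than sketching. Alice holds $A$ and sends at most $\ell$ bits to Bob, who holds all of $B$. They share a seed, and Bob must be correct with probability $9/10$ on every input.

**Theorem 3.** *There are constants $\epsilon_0,c_0>0$ such that the following holds for $d\ge3$, $1\le s\le d$, $\epsilon\le\epsilon_0$ and $n\ge c_0d^2/\epsilon^2$. Estimating $\|A^TB\|$ to within $\epsilon$ requires*

$$\ell=\Omega\big(\sqrt s\,d^{3/2}/\epsilon^2\big),$$

*even if $A$ is $s$-sparse and both tables have orthonormal columns.*

It suffices to construct tables of norm at most $1$ in which $A$ is block diagonal, with at most $s$ columns per block. Appending the rows of $(I-A^TA)^{1/2}$ and $(I-B^TB)^{1/2}$ on disjoint fresh keys makes the columns orthonormal. This preserves both $A^TB$ and the sparsity of $A$.

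**Preliminaries.** Let $M$ denote the message together with the seed. Information is measured in nats. A *Gaussian matrix* has independent $N(0,1)$ entries. We use four standard facts.

**(F1)** If Alice's input is built from independent blocks $X_1,\dots,X_T$, then $I(X_t;M)\le\ell/T$ for some $t$.

**(F2)** Let a possibly random distribution $\mu$ have density $F$ with respect to a reference distribution, and expected KL divergence at most $\kappa$ from it. For $x\sim\mu$ we have $\Pr[\ln F(x)>(\kappa+1)/\xi]\le\xi$. This is Markov's inequality applied to $\mathbb E(\ln F)_+\le\kappa+1/e$.

**(F3)** Let $G$ be a Gaussian matrix and $S$ an independent random matrix. Restrict the law of $G+S$ to an event $\mathcal E$, where $(S,\mathcal E)$ is independent of $G$. Its density $f$ with respect to the law of $G$ satisfies
$$\mathbb Ef(G)^2=\mathbb E\big[\mathbf 1_{\mathcal E}\mathbf 1_{\mathcal E'}e^{\langle S,S'\rangle}\big],$$
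where primes denote an independent copy. Also, a uniform unit vector $u\in\mathbb R^k$ satisfies $\mathbb Ee^{\langle u,x\rangle}\le e^{\|x\|^2/2k}$.

**(F4)** A 1-Lipschitz function exceeds its mean by $t$ with probability at most $e^{-t^2/2}$ in Gaussian space, and at most $e^{-(k-1)t^2/2}$ on the unit sphere of $\mathbb R^k$. For $a\ge b$, all singular values of an $a\times b$ Gaussian matrix lie in $\sqrt a\pm2\sqrt b$, except with probability $2e^{-b/2}$ [Ledoux, 2001; Davidson and Szarek, 2001].

### 3.1 One Non-Zero per Row

**Proposition 4.** *Theorem 3 holds for $s=1$, with both tables 1-sparse. For such tables, approximating the matrix $A^TB$ to within $\epsilon$ in spectral norm requires $\Omega(d^2/\epsilon^2)$ bits.*

*Proof.* We use the hidden matching theorem of Gavinsky et al. [2008, Theorem 1 and Section 1.2]. There is a constant $\gamma_0>0$ with the following property. Let $k\le N/4$, and let $z\in\{0,1\}^N$ have min-entropy at least $N-b$ bits, where $1\le b\le\gamma_0N/\sqrt k$. Choose a uniform matching with $k$ edges on $[N]$. Then the matching together with the $k$ parities $z_i\oplus z_{i'}$ is within total variation $1/20$ of the matching together with uniform bits.

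Take $k=\lfloor(d-1)/2\rfloor$ and $N=\lfloor k/(20\epsilon)^2\rfloor$. The keys are $[d-1]\times[N]\times\{0,1\}$. Alice has uniform strings $z^1,\dots,z^{d-1}\in\{0,1\}^N$. Her column $j$ is the normalized indicator of $\{(j,i,z^j_i):i\in[N]\}$. By (F1), we can fix $j$ with $I(z^j;M)\le\ell/(d-1)$.

Bob has a random matching and bits $w_e$. These are either the edge parities of $z^j$ or their complements. For each edge $e=(i,i')$ and each $x\in\{0,1\}$, his table has the normalized indicator of $\{(j,i,x),(j,i',x\oplus w_e)\}$ as a column. Then $\|A^TB\|$ is $\sqrt{2k/N}$ in the first case and $\sqrt{k/N}$ in the second. These values differ by at least $8\epsilon$, so Bob can tell the cases apart.

Apply (F2) with $\xi=1/20$ to the law of $z^j$ given $M$, and spread the discarded mass uniformly. On average this moves the law by at most $1/20$. The new law has min-entropy $N-O(1+\ell/d)$. Unless $\ell=\Omega(dN/\sqrt k)=\Omega(d^{3/2}/\epsilon^2)$, Bob's view in each case is within $1/10$ of his view with uniform $w$. This is a contradiction.

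For the second claim, let Bob's columns be the indicators of the keys $(j,i,1)$ for $k$ random indices $i$. Row $j$ of $\sqrt N A^TB$ lists the corresponding bits of $z^j$. A spectral approximation gives this row to within Euclidean distance $\sqrt k/20$, so rounding recovers 99% of these bits. Thus the message determines a uniformly random bit of Alice's input with probability at least $0.89$. Fano's inequality gives $\ell=\Omega(dN)$. ∎

### 3.2 Detecting a Spike in a Poorly Known Subspace

The spike in the next lemma is easy to detect if the column span of $\Gamma$ is known. The lemma shows that a small constant fraction of the information about $\Gamma$ is not enough, whatever form it takes.

**Lemma 5.** *There are constants $K_0\ge10^6$, $\eta\in(0,1)$ and $k_1$ such that the following holds for $k\ge k_1$ and $s\ge K_0k$. Let $\Gamma$ and $H_0$ be $s\times k$ Gaussian matrices, and let $u,v$ be uniform unit vectors in $\mathbb R^k$. Let $\mathcal V$ satisfy $I(\Gamma;\mathcal V)\le\eta sk$, and suppose that $(\Gamma,\mathcal V)$, $H_0$, $u$ and $v$ are independent. Put*

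$$z=\Gamma u,\qquad H_1=H_0+40\sqrt{k/s}\;zv^T.$$

*Then $(\mathcal V,H_0)$ and $(\mathcal V,H_1)$ are within total variation distance $1/5$.*

*Proof.* Complete $u$ to a uniformly random orthonormal basis. Given the basis, its $k$ images under $\Gamma$ are independent. By symmetry,
$$I(z;\mathcal V)\le I(z;\mathcal V\mid u)\le I(\Gamma;\mathcal V)/k\le\eta s.$$

Let $F_1$ and $F_2$ be the densities of $\Gamma$ and of $z$ given $\mathcal V$, with respect to standard Gaussian measure. Let $\mathcal E$ be the event that
$$\ln F_1(\Gamma)\le100(\eta sk+1),\qquad\ln F_2(z)\le100(\eta s+1),\qquad\|\Gamma\|\le2\sqrt s.$$
By (F2) and (F4), $\Pr[\mathcal E]\ge0.97$.

Fix $\mathcal V$, and let $f$ be the density of the law of $H_1$ restricted to $\mathcal E$. Primes denote a conditionally independent copy. Put $\rho=\langle z,z'\rangle/s$ and $\lambda=40^4/2$. Using (F3) and averaging over $v,v'$,
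$$\mathbb Ef(H_0)^2\le\mathbb E\big[\mathbf 1_{\mathcal E}\mathbf 1_{\mathcal E'}e^{\lambda k\rho^2}\big].$$
Define $\delta$ by $(1-2\lambda\delta^2)^{-1/2}=1.01$ and $\rho_0$ by $\lambda\rho_0^2=\delta^2/512$. We split the expectation into three parts, taking $K_0$ large and $\eta$ small in terms of these constants.

*Part 1: $\|\Gamma^Tz'\|\le\delta s$.* Drop $\mathbf 1_{\mathcal E}\mathbf 1_{\mathcal E'}$ and average over $u$, which is independent of $\Gamma$ and $z'$. By (F3), $\rho=\langle u,\Gamma^Tz'\rangle/s$ is sub-Gaussian with variance parameter $\delta^2/k$. This part is at most $(1-2\lambda\delta^2)^{-1/2}=1.01$.

*Part 2: $\|\Gamma^Tz'\|>\delta s$ and $|\rho|\le\rho_0$.* Fix $\Gamma'$ with $\|\Gamma'\|\le2\sqrt s$. The function $\Gamma\mapsto\|\Gamma^T\Gamma'\|_F$ is $2\sqrt s$-Lipschitz. Its Gaussian mean is at most $2k\sqrt s\le\delta s\sqrt k/4$. By (F4) and the bound on $F_1$,
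$$\Pr\big[\mathcal E,\ \mathcal E',\ \|\Gamma^T\Gamma'\|_F>\delta s\sqrt k/2\big]\le e^{100(\eta sk+1)-\delta^2sk/128}\le e^{-\delta^2k/256}.$$

Now suppose that $\|\Gamma^T\Gamma'\|_F\le\delta s\sqrt k/2$ and that both matrices have norm at most $2\sqrt s$. The function $u'\mapsto\|\Gamma^T\Gamma'u'\|$ is $4s$-Lipschitz with mean at most $\delta s/2$. By (F4), it exceeds $\delta s$ with probability at most $e^{-\delta^2k/256}$. So this part is at most $2e^{\lambda k\rho_0^2-\delta^2k/256}=2e^{-\delta^2k/512}$.

*Part 3: $|\rho|>\rho_0$.* On $\mathcal E\cap\mathcal E'$ we have $|\rho|\le4$ and $\|z'\|\le2\sqrt s$. For a fixed such $z'$, a standard Gaussian $z$ has $|\rho|>\rho_0$ with probability at most $2e^{-\rho_0^2s/8}$. By the bound on $F_2$, this part is at most
$$2\exp\big(16\lambda k+100(\eta s+1)-\rho_0^2s/8\big)\le2e^{-\rho_0^2s/16}.$$

For large $k$ we conclude that $\mathbb Ef^2\le1.02$. Let $\pi=\mathbb Ef=\Pr[\mathcal E\mid\mathcal V]$. The unrestricted density is at least $f$, so the total variation distance given $\mathcal V$ is at most
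$$\mathbb E(1-f)_+=\tfrac12\big(\mathbb E|1-f|+1-\pi\big)\le\tfrac12\big(\sqrt{0.02+2(1-\pi)}+1-\pi\big).$$
By concavity, its average over $\mathcal V$ is at most $\frac12(\sqrt{0.08}+0.03)<1/5$. ∎

### 3.3 Splitting a Subspace Between Two Tables

Let $X$ be an $N\times s$ Gaussian matrix, held by Alice. Let $W$ have independent uniform columns $w_1,\dots,w_k\in\{\pm1\}^s$, and let $Q$ be an orthonormal basis of their span. Bob holds

$$Y=G+\theta XQV^T. \tag{3}$$

Here $G$ is an $N\times d$ Gaussian matrix, and $V$ has $d$ rows and independent $N(0,1/d)$ entries. The law of $Y$ does not depend on the choice of $Q$. Neither party is given $W$, and $(W,G,V)$ is independent of $(X,M)$.

The product $X^TY$ approximately reveals the span of $W$. We show that $Y$ and a short message about $X$ reveal little about it. We begin with a single direction.

**Lemma 6.** *Let $\nu$ be a measure of mass at most $1$ on $\{y\in\mathbb R^N:\|y\|^2\le2N\}$. Suppose its density $F$ with respect to standard Gaussian measure is at most $e^b$, where $b\ge0$. If $0\le\kappa\le1/(32N)$, then*
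$$\iint e^{\kappa\langle y,y'\rangle^2}\,d\nu(y)\,d\nu(y')\le2e^{16\kappa b^2}.$$

*Proof.* Let $y,y'$ be standard Gaussian vectors with correlation $t\in(-1,1)$. Gaussian hypercontractivity [O'Donnell, 2014] gives
$$\mathbb EF(y)F(y')\le\|F\|_{1+|t|}^2\le e^{2b|t|}.$$
Put $x=t/(1-t^2)$. The density of this pair with respect to an independent pair is
$$(1-t^2)^{-N/2}\exp\Big(x\langle y,y'\rangle-\tfrac{xt}2(\|y\|^2+\|y'\|^2)\Big).$$
Since $|t|\le|x|$, this is at least $e^{x\langle y,y'\rangle-2Nx^2}$ on the support of $\nu\times\nu$. Hence, for every real $x$,
$$\iint e^{x\langle y,y'\rangle}\,d\nu\,d\nu\le e^{2b|x|+2Nx^2}.$$
Substitute $x=\sqrt{2\kappa}\,g$ with $g\sim N(0,1)$ and average. The left side becomes the required integral. The exponent on the right is at most $16\kappa b^2+g^2/4$, and $\mathbb Ee^{g^2/4}=\sqrt2$. ∎

**Lemma 7.** *Fix $\xi\in(0,1)$ and let $s$ be sufficiently large. Suppose that $N,d\ge s$, $\theta^4N\le d/64$, $1\le k_0\le s/4$ and $I(X;M)\le c$. Put $b=(c/k_0+1)/\xi$. Then for some integer $k\in(k_0,2k_0]$,*
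$$I(W;M,Y)\le k\big(3+2\xi s+32\,\theta^4b^2/d\big).$$

*Proof.* The function $\phi(j)=I(M;Xw_1,\dots,Xw_j\mid w_1,\dots,w_j)$ is non-decreasing and at most $c$. Choose $k\in(k_0,2k_0]$ with $\phi(k)-\phi(k-1)\le c/k_0$.

The columns of $W$ are independent and play symmetric roles. Therefore
$$I(W;M,Y)\le\sum_jI(w_j;M,Y\mid w_{-j})=k\,I(w_k;M,Y\mid w_{<k}).$$

Let $Z=(M,w_{<k},Xw_{<k})$, which is independent of $w_k$. Let $q$ be the normalized component of $w_k$ orthogonal to the earlier columns, with $q=0$ if there is none. Choose $Q$ to be a basis for the earlier columns followed by $q$. Put $y=Xq$ and $Y'=G+\theta yv^T$, where $v\sim N(0,I_d/d)$. Then $Y$ can be generated from $(Z,Y')$ with fresh randomness, so
$$I(w_k;M,Y\mid w_{<k})\le I(w_k;Y'\mid Z).$$

Given $w_{\le k}$ with $q\ne0$, the vector $y$ is standard Gaussian and independent of $Xw_{<k}$. Let $F$ be its density given $(Z,w_k)$, relative to standard Gaussian measure. The expected KL divergence on the event $q\neq0$ is exactly $\phi(k)-\phi(k-1)$.

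Let $\mathcal E$ be the event that $q\ne0$, $F(y)\le e^b$, $\|y\|^2\le2N$ and $\|v\|^2\le2$. We have $\Pr[q=0]\le2^{k-s}$. By (F2) and Chebyshev's inequality, $\Pr[\mathcal E^c]\le2\xi$.

Fix $(Z,w_k)$. Let $f$ be the density of the law of $Y'$ restricted to $\mathcal E$, and let $\pi$ be its mass. Apply (F3) and average over the directions of $v,v'$. Then Lemma 6 with $\kappa=2\theta^4/d$ gives
$$\mathbb Ef(G)^2\le2\exp(32\,\theta^4b^2/d).$$
By Jensen's inequality, the law of $Y'$ given $(Z,w_k,\mathcal E)$ has KL divergence at most $\ln(\mathbb Ef^2/\pi^2)$ from the law of $G$. Mutual information is at most the average divergence from any fixed law, and $\pi\ln(1/\pi^2)\le2/e$. Hence
$$\Pr[\mathcal E]\,I(w_k;Y'\mid Z,\mathcal E)\le\ln2+2/e+32\,\theta^4b^2/d.$$
Revealing whether $\mathcal E$ occurred adds at most $\ln2$. The event $\mathcal E^c$ contributes at most $2\xi s$, because $w_k$ consists of $s$ bits. Adding these terms proves the lemma. ∎

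### 3.4 Proof of Theorem 3

**Parameters.** Let $L$ be a constant that is large in terms of $K_0$. Changing $d$ and $s$ by constant factors, we may allow $B$ to have $2d$ columns and assume $s\le d/L^2$. If $s$ is now bounded by a constant, Proposition 4 applies, so assume that $s$ is large. Set
$$N=\lceil d/\epsilon^2\rceil,\qquad\theta=L\epsilon,\qquad k_0=\lfloor s/(2K_0)\rfloor,\qquad\xi=\eta/4.$$
For small $\epsilon_0$ we have $\theta\le1/4$ and $\theta^4N\le d/64$.

**The Tables.** Alice draws $T=\lfloor d/s\rfloor$ independent $N\times s$ Gaussian matrices. Each such matrix $X$ gives one diagonal block $A_X$ of her table, defined below. She uses a zero block if $\|X\|>2\sqrt N$. By (F1), we can fix a block with $I(X;M)\le c:=\ell/T$. Let $k$ be given by Lemma 7, and put $\gamma=\sqrt{k/s}$. Then $(2K_0)^{-1/2}\le\gamma\le K_0^{-1/2}$.

Draw $\Gamma,H_0,H_1$ as in Lemma 5. Let $W$ be the entrywise sign of $\Gamma$, and draw $Y$ from (3). Bob receives $Y$ and a matrix $H$, which is either $H_0$ or $H_1$. He computes an orthonormal basis $P$ of the column span of $H$. On the $N+s$ keys of the chosen block, the tables are
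$$A_X=\frac13\begin{pmatrix}X/\sqrt N\\I_s\end{pmatrix},\qquad B=\frac13\begin{pmatrix}Y/\sqrt N&0\\0&\theta P\end{pmatrix}.$$
Bob's table is zero on all other keys.

**Bob Can Identify $H$.** The estimates below hold together with probability $1-o(1)$ as $s\to\infty$. The matrix $W$ has rank $k$. By (F4), both tables have norm at most $1$, and
$$\|X^TX/N-I\|\le5/L,\qquad\|X^TG\|\le6\sqrt{Nd}\le6N\theta/L.$$
Also, $V$ is within $2/L$ of a matrix $\bar V$ with orthonormal columns. It follows that $(9/\theta)A_X^TB$ is within $O(1/L)$ of $[\,Q\bar V^T\ \ P\,]$. The squared norm of the latter matrix is $\|QQ^T+PP^T\|=1+\|Q^TP\|$. Thus

$$\|A^TB\|=\frac{L\epsilon}9\sqrt{1+\|Q^TP\|}\pm O(\epsilon), \tag{4}$$

where the implied constant does not depend on $L$.

Since $H_0$ is independent of $Q$, (F4) gives $\|Q^TH_0\|\le3\sqrt k$ and $\sigma_{\min}(H_0)\ge\sqrt s/2$. If $H=H_0$, then $\|Q^TP\|\le6\gamma$.

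Now let $H=H_1$. Given $u$, the quantities $\langle z,Wu\rangle$ and $\|Wu\|^2$ are sums of $s$ independent terms of bounded variance. The terms have means $\sqrt{2/\pi}$ and $1$, respectively. By Chebyshev's inequality,
$$\|Q^Tz\|\ge\langle z,Wu\rangle/\|Wu\|\ge\sqrt s/2.$$
Since $\|H_1\|\le2\sqrt s$, we obtain
$$\|Q^TP\|\ge\frac{\|Q^TH_1\|}{\|H_1\|}\ge\frac{20\sqrt k-3\sqrt k}{2\sqrt s}\ge8\gamma.$$

For large $L$, the two ranges of values in (4) are more than $2\epsilon$ apart. So Bob identifies $H$ with probability at least $0.85$ in each case.

**The Message Must Be Long.** Apart from $H$, Bob sees only $\mathcal V=(M,Y)$. By Lemma 5, his success forces $I(\Gamma;\mathcal V)>\eta sk=4\xi sk$. Since $\mathcal V$ depends on $\Gamma$ only through $W$, Lemma 7 gives
$$3+2\xi s+32\,\theta^4b^2/d>4\xi s.$$
Hence $b=\Omega(\sqrt{sd}/\epsilon^2)$, and so $c=k_0(\xi b-1)=\Omega(s\sqrt{sd}/\epsilon^2)$. Finally, $\ell=Tc=\Omega(d\sqrt{sd}/\epsilon^2)$. ∎

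## 4 Correlation Estimation and Streaming

**Canonical Correlations.** For general tables, the canonical correlations are the singular values of $Q_A^TQ_B$, where $Q_A$ and $Q_B$ are orthonormal bases of the column spans. These bases may be dense even when the tables are sparse, so we sample whole rows.

**Corollary 8.** *All canonical correlations of $A,B\in\mathbb R^{n\times d}$ can be estimated to within $\epsilon$, with probability $9/10$, from separately computed sketches. Each sketch consists of $\tilde O(d^{3/2}/\epsilon^2)$ rows of its table, with $O(1)$ additional words per row. No assumption on conditioning is needed.*

*Proof.* By Batson et al. [2012], there is a matrix $\tilde A$ made of $O(d/\epsilon^2)$ reweighted rows of $A$ such that $(1-\epsilon)A^TA\preceq\tilde A^T\tilde A\preceq(1+\epsilon)A^TA$. Store $\tilde A$, and put $U_A=A(\tilde A^T\tilde A)^{-1/2}$, using the pseudoinverse if necessary.

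The matrix $U_A$ has the same column span as $A$, and its non-zero singular values are $1\pm O(\epsilon)$. Define $U_B$ likewise. The singular values of $U_A^TU_B$ are then within $O(\epsilon)$ of the canonical correlations. Apply Theorem 1 to $U_A$ and $U_B$ with one piece per row. It suffices to store original rows, because the estimator can transform them using $\tilde A$ and $\tilde B$. Finally, rescale $\epsilon$. ∎

**Maximal Correlation.** Let $x$ and $y$ be categorical columns on the same keys. Their *maximal correlation* is the largest Pearson correlation between $f(x)$ and $g(y)$ over all real encodings $f,g$.

**Corollary 9.** *Estimating the maximal correlation of two columns with at most $d\ge3$ values to within $\epsilon\le\epsilon_0$ requires sketches of $\Omega(d^{3/2}/\epsilon^2)$ bits, for $n$ a large enough polynomial in $d/\epsilon$. Sketches of $\tilde O(d^{3/2}/\epsilon^2)$ bits suffice.*

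*Proof.* The maximal correlation is the second canonical correlation of the two indicator tables, since the first comes from the constant function. Corollary 8 gives the upper bound.

For the lower bound, treat each column in the hidden matching instance of Proposition 4 as a category. Give all other keys a default category. Add default keys until the original keys form an $\epsilon/10$ fraction of the total. We may assume that $f$ and $g$ vanish on the default category and have unit norm. Centering then changes their inner product and squared norms by at most $\epsilon/10$. So the maximal correlation is within $\epsilon$ of $\|A^TB\|$, and the two cases remain distinguishable. ∎

**The Spectral Norm in a Stream.** The dense case of Theorem 3 shows that linear sketching is optimal up to the word size, even without deletions.

**Corollary 10.** *Let $\epsilon$ be sufficiently small and $n\ge c_0d^2/\epsilon^2$. A one-pass algorithm that approximates the spectral norm of an $n\times2d$ matrix to within a factor $1\pm\epsilon$, with probability $9/10$, needs $\Omega(d^2/\epsilon^2)$ bits. This holds even if each entry has $O(\log n)$ bits and is presented once.*

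*Proof.* For tables with orthonormal columns, $\|[A\ B]\|^2=1+\|A^TB\|$. Alice streams $A$ and sends the memory state to Bob, who streams $B$. This estimates $\|A^TB\|$ to within $O(\epsilon)$, also after rounding the entries. Apply Theorem 3 with $s=d$. ∎

## 5 Additional Related Work

Line 3 of Algorithm 1 combines entrywise sparsification [Achlioptas and McSherry, 2007] with an idea from precision sampling [Andoni et al., 2011], where a random number sets the accuracy with which an item is described.

Lemma 2 builds on unbiased estimation of spectral moments by cycle statistics [Li et al., 2014; Kong and Valiant, 2017]. Independent noisy copies are also used for quantum spectrum estimation [Pelecanos et al., 2025], and random splitting is used for spike estimation [Bao et al., 2026].

Li and Woodruff [2016a] applied hidden matching to functions of singular values. Lemma 6 is a Gaussian form of the hypercontractive arguments of Gavinsky et al. [2008] and Klartag and Regev [2011]. Lemma 5 adapts the truncated second moment method for spiked matrices [Perry et al., 2018] to arbitrary side information.

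Dagan et al. [2019] prove quadratic lower bounds for linear-algebraic tasks that output a vector, whereas our output is a single number. Sahasranand and Tyagi [2021] separate correlation testing from estimation when the parties observe i.i.d. samples.

## 6 Conclusion

A sketch of an $s$-sparse table that supports spectrum estimation against any table with $d$ columns has optimal size $\tilde\Theta(\sqrt s\,d^{3/2}/\epsilon^2)$, and coordinated sampling attains it.

Besides the logarithmic factors, two questions remain. For large $s$, our hard instance uses a dense table $B$, and a promise that $B$ is also sparse might help. For canonical correlations of ill-conditioned $s$-sparse tables, Corollary 8 uses up to $\sqrt s$ times more space than the lower bound. We have not evaluated the estimator experimentally.

## A Proof of Lemma 2

Let $\lambda_1\ge\dots\ge\lambda_D$ be the eigenvalues of $G$, and let $\mathcal N(x)=|\{j:\lambda_j\ge x\}|$. We estimate a smoothed version of $\mathcal N(\mu)$ for a fixed threshold $\mu$.

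**The Estimator.** Let $\Phi$ and $\varphi$ be the standard normal distribution function and density. For a large constant $c_1$, set
$$\omega=\frac{\epsilon}{\sqrt{8\ln(10D)}},\qquad K=\lceil c_1/\omega^2\rceil,\qquad f(x)=\Phi\Big(\frac{x-\mu}\omega\Big).$$
Let $p(x)=\sum_{l\le K}f_lx^l$ be the Taylor polynomial of $f$ at $0$. On the complex circle $|z|=2$ we have $|f'(z)|\le\omega^{-1}e^{2/\omega^2}$. Cauchy's estimate therefore gives, on $[-1,1]$,

$$|f-p|,\ |f'-p'|\le\omega^{-1}e^{2/\omega^2}2^{1-K}\le\frac1{100D}. \tag{5}$$

Our estimate is
$$\hat F=\sum_{l\le K}f_lU_l,\qquad U_l=\binom Kl^{-1}\sum_{t_1<\dots<t_l\le K}\operatorname{tr}(G_{t_1}\cdots G_{t_l}).$$
All $U_l$ can be read from the coefficients of the matrix polynomial $\prod_t(I+xG_t)$.

Put $E_t=G_t-G$ and $\Sigma=\mathbb E[E_1\otimes E_1]$. We expand $\hat F$ by degree in the $E_t$.

**Degrees Zero and One.** The part of degree zero is $\operatorname{tr}p(G)$. The part of degree one is $K^{-1}\sum_t\operatorname{tr}(p'(G)E_t)$. Its variance is
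$$K^{-1}\langle p'(G)\otimes p'(G),\Sigma\rangle\le\|p'(G)\|_F^2/K.$$

**Higher Degrees.** Define
$$\Psi(\tau)=\sum_{l\le K}\frac{(\mathrm i\tau)^l}{l!}U_l=\frac1{K!}\int_0^\infty e^{-x}\operatorname{tr}\prod_{t=1}^K(xI+\mathrm i\tau G_t)\,dx.$$
The equality follows from $\int_0^\infty e^{-x}x^{K-l}dx=(K-l)!$. Fourier inversion for $f'$ gives

$$\hat F=f_0D+\frac1{2\pi}\int_{\mathbb R}e^{-\omega^2\tau^2/2-\mathrm i\tau\mu}\,\frac{\Psi(\tau)-D}{\mathrm i\tau}\,d\tau. \tag{6}$$

A term of degree $q\ge2$ in the trace of the product has the form $(\mathrm i\tau)^q\operatorname{tr}(P_0E_{t_1}P_1\cdots E_{t_q}P_q)$. The $P_j$ are powers of $xI+\mathrm i\tau G$ with total exponent $K-q$. By independence, the term's expected squared modulus is
$$\tau^{2q}\operatorname{tr}\big[(P_0\otimes\bar P_0)\Sigma(P_1\otimes\bar P_1)\cdots\Sigma(P_q\otimes\bar P_q)\big]\le\tau^{2q}(x^2+\tau^2)^{K-q}.$$
Here we bounded two copies of $\Sigma$ in Frobenius norm and all other factors in spectral norm.

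Next, $(x^2+\tau^2)^{(K-q)/2}\le\max(x,K/e)^{K-q}e^{4\tau^2/K}$, and
$$\frac1{K!}\int_0^\infty e^{-x}\max(x,K/e)^{K-q}dx\le\frac{(K-q)!+(K/e)^{K-q}}{K!}\le2(e/K)^q.$$
Terms with different index sets are orthogonal in $L^2$, and there are at most $K^q/q!$ sets of size $q$. So the part of $\Psi(\tau)$ of degree at least two has $L^2$ norm at most
$$2e^{4\tau^2/K}\Big(\sum_{q\ge2}\frac{(e^2\tau^2/K)^q}{q!}\Big)^{1/2}\le\frac{12\tau^2}Ke^{8\tau^2/K}.$$
By (6) and Minkowski's inequality, the corresponding part of $\hat F$ has $L^2$ norm at most $8/(K\omega^2)\le8/c_1$, provided $c_1\ge32$.

**Rounding.** Put $x_j=(\lambda_j-\mu)/\omega$ and $S=\sum_j\varphi(x_j)^2$. By (5), the bias of $\hat F$ as an estimate of $\sum_j\Phi(x_j)$ is at most $1/100$. The part of degree one has standard deviation at most $\sqrt{S/c_1}+1/\sqrt K$. For large $c_1$, Chebyshev's inequality gives, with probability at least $3/4$,
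$$\Big|\hat F-\sum_j\Phi(x_j)\Big|\le\frac18+\frac{\sqrt S}4\le\frac14+S.$$

For $x\ge0$ we have $1-\Phi(x)\ge\varphi(x)/(1+x)\ge\varphi(x)^2$. Hence $\varphi^2\le\min(\Phi,1-\Phi)$ everywhere, and
$$\sum_j\max\big(0,2\Phi(x_j)-1\big)-\frac14\ \le\ \hat F\ \le\ \sum_j\min\big(1,2\Phi(x_j)\big)+\frac14.$$
Since $\Phi(-\epsilon/2\omega)\le1/(10D)$, the integer $\hat{\mathcal N}(\mu)$ nearest to $\hat F$ satisfies
$$\mathcal N(\mu+\epsilon/2)\le\hat{\mathcal N}(\mu)\le\mathcal N(\mu-\epsilon/2).$$

Take the median over $O(\log(1/\epsilon))$ independent groups of $K$ matrices. With probability $39/40$, these inequalities then hold at every point of a grid of spacing $\epsilon/2$ in $[-2,2]$. Let $\hat\lambda_j$ be the largest grid point with $\hat{\mathcal N}\ge j$. The upper inequality gives $\hat\lambda_j\le\lambda_j+\epsilon/2$. By the lower inequality, every grid point $\mu\le\lambda_j-\epsilon/2$ qualifies, so $\hat\lambda_j\ge\lambda_j-\epsilon$. ∎
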